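# Per-Node Condition Numbers and the Exact Price of Stragglers in Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee of MOCHA multiplies the condition number of the whole problem by the slowdown of the worst node. We show that the conditioning can instead be divided among the nodes. The regularizer determines a set of admissible profiles $(\kappa_1,\dots,\kappa_m)$. If node $t$ makes expected relative progress at least $q_t$ per round, our method needs $O(\max_t\sqrt{\kappa_t}/q_t)$ rounds per digit of accuracy, for any admissible profile. It permits arbitrary local solvers and correlated, history-dependent failures. With quadratic regularizers it converges linearly even for non-smooth losses. For every task matrix, every vector of node latencies and every common drop probability, we also show that the profiles determine the exact minimax linear rate, in high dimension, over all protocols with subquadratic messages.

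## 1 Introduction

A network of phones or sensors can train one model per device while letting related devices inform each other. Smith, Chiang, Sanjabi and Talwalkar [1] cast this as multi-task learning (MTL) and proposed MOCHA, a method that tolerates inexact local work and dropped nodes. For smooth losses and $n$ data points, their main theorem guarantees dual accuracy $\epsilon$ after

$$\frac{1}{(1-\bar\Theta)\,s}\log\frac n\epsilon \tag{1}$$

rounds. Here $1/s$ is a condition number, and $1-\bar\Theta$ bounds the expected progress of the least reliable node. Each factor raises a question.

1. **Statistical structure.** The number $1/s$ grows with the local datasets and is infinite for the hinge loss. Which property of the task relationships actually limits the rate?
2. **Systems heterogeneity.** Bound (1) charges the entire condition number to the slowest node, however weakly that node is coupled to the others. How much must a straggler cost?

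We answer both questions by giving each node its own condition number.

### 1.1 Contributions

First, we replace the leading factor in (1) by $O(\max_t\sqrt{\kappa_t}/q_t)$, under a node-wise version of the assumption in [1] (Theorem 1). One profile always gives $O(1/((1-\bar\Theta)\sqrt s))$. Other profiles remove the dependence on the data and beat every bound with a single condition number by an unbounded factor. Second, we determine the optimal linear rate exactly for every task matrix and latency vector (Theorem 2). Third, we show that the rate of Theorem 1 is optimal for every task matrix, up to a constant when the $q_t$ are equal and up to a logarithm of their ratio in general (Theorem 3).

## 2 Related Work

**Distributed Primal-Dual Methods.** MOCHA builds on CoCoA [2]. Accelerated variants appear in [3, 4], and generic acceleration schemes in [5, 6]. These methods improve the dependence on one global condition number to a square root. We regard $\sqrt\kappa/\min_tq_t$ as the benchmark to beat, and do not claim the square root as new.

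**Distributed Multi-Task Learning.** Wang et al. [7] give accelerated methods for graph regularizers. Hanzely et al. [8] and Sadiev et al. [9] give order-optimal methods and linear-span lower bounds for mean and Laplacian regularizers with full participation. For a single shared model, acceleration is known under uniform client sampling [10], and linear convergence under more general participation [11]. To our knowledge, no earlier work identifies the optimal rate for a given task matrix and given node speeds.

**Operator Splitting.** Our methods are variants of Peaceman–Rachford splitting, which FedSplit [12] applies to federated learning. The closest upper bound is due to Giselsson and Boyd [13]. They prove the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, optimize the metric, and show tightness for that iteration. Their result gives the upper bound in Theorem 2 when there are no drops or delays. We also borrow:

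- the transfer of curvature between the two terms (see [14]);
- random block updates [15];
- the wave-variable idea of making each delayed link non-expansive [16, 17];
- randomized debiasing [18], which [6] applies to proximal steps.

**Lower Bounds.** Arjevani and Shamir [19] use chain constructions under a span assumption, and prove a one-round bound without it. We build our chain from a dual certificate for diagonal scaling, in the spirit of [20, 21]. We hide it by a pointer-chasing argument [22], using the Busemann–Straus–Grinberg inequality [23] and the duality between norm and entropy inequalities [24]. Radon transforms were used for communication lower bounds in [25].

## 3 Federated Multi-Task Learning

### 3.1 General Setup

Node $t\in[m]$ holds $X_t\in\mathbb R^{d\times n_t}$, with columns $x_t^i$, and convex losses $\ell_{t,i}:\mathbb R\to\mathbb R$ that are bounded below. As in the theorems of [1], the task relationships are fixed. The primal and dual problems are

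$$\min_W\ \sum_{t,i}\ell_{t,i}(w_t^\top x_t^i)+\mathcal R(W),\qquad \min_\alpha\ \mathcal D(\alpha):=\sum_{t,i}\ell^*_{t,i}(-\alpha_t^i)+\mathcal R^*(X\alpha),$$

where $X=\mathrm{Diag}(X_1,\dots,X_m)$ and $w(\alpha)=\nabla\mathcal R^*(X\alpha)$. We keep the assumption of [1] that $\mathcal R^*$ is 1-smooth with respect to a matrix $M\succ0$, whose diagonal blocks are $M_t$. The conjugates $\ell^*_{t,i}$ are $\mu$-strongly convex, and $\mu=0$ is allowed. Put $\Delta_0=\mathcal D(0)-\mathcal D(\alpha^\star)$. Bound (1) uses $\Delta_0\le n$.

Choose $N_t\succeq0$ with $X_t^\top N_tX_t\preceq\mu I$. The choice $N_t=0$ is always possible. Then $\mathcal D(\alpha)=\sum_t\psi_t(\alpha_t)+\Phi(X\alpha)$ for the convex functions

$$\psi_t(\alpha_t)=\sum_i\ell^*_{t,i}(-\alpha_t^i)-\tfrac12\|X_t\alpha_t\|_{N_t}^2,\qquad \Phi(v)=\mathcal R^*(v)+\tfrac12\sum_t\|v_t\|^2_{N_t}.$$

### 3.2 Per-Node Condition Numbers

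**Definition 1 (Admissible profile).** A vector $\kappa\in(1,\infty)^m$ is *admissible* if there are matrices $A_t\succ0$ such that both

$$\Phi(v)-\tfrac12\sum_t\|v_t\|^2_{A_t}\qquad\text{and}\qquad \tfrac12\sum_t\kappa_t\|v_t\|^2_{A_t}-\Phi(v)$$

are convex. We write $k_t=\sqrt{\kappa_t}$, $\Lambda_t=k_tA_t$ and $\rho_t=(k_t-1)/(k_t+1)$.

The mean-regularized, clustered and probabilistic models in [1] have *quadratic regularizers*, $\mathcal R(W)=\frac12\mathrm{tr}(W\bar M^{-1}W^\top)$, with an $m\times m$ task matrix $\bar M\succ0$. For these we take $N_t=\nu_tI$, where $\nu_t\ge0$ and $\nu_t\|X_t\|^2\le\mu$, and set

$$K=\bar M+\mathrm{Diag}(\nu).$$

A profile is then admissible whenever

$$A\preceq K\preceq A\,\mathrm{Diag}(\kappa)\quad\text{for some diagonal }A\succ0. \tag{2}$$

With $\nu=0$, condition (2) involves neither the data nor the losses.

### 3.3 Federated Update of $W$

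The server assigns node $t$ a center $\xi_t\in\mathbb R^d$, and the node works on

$$\mathcal G_t(\alpha_t;\xi_t)=\psi_t(\alpha_t)+\tfrac12\|X_t\alpha_t-\xi_t\|^2_{\Lambda_t}. \tag{3}$$

This is MOCHA's subproblem with another linear term and with curvature $\Lambda_t-N_t$ in place of $\sigma'M_t$. The server moves each center at a rate proportional to the speed of its node. Between moves it reweights the node's updates, which removes the bias of an unfinished solve.

**Algorithm 1.** Input: an admissible profile and $q_t\in(0,1]$. Let $\gamma_t=q_t/13$ and $\Lambda=\mathrm{Diag}(\Lambda_t)$.

Initialize $\alpha=0$, $v=0$, $y=z=\Lambda^{-1}\nabla\Phi(0)$, $\xi=-y$ and $\beta_t=1$. In each round:

1. The server computes $u=\arg\min_u\{\Phi(u)+\frac12\|u-y\|_\Lambda^2\}$ and $g=2u-y$.
2. Each node runs its local solver on (3) from its current $\alpha_t$, and returns $\Delta v_t=X_t\Delta\alpha_t$. A dropped node has $\Delta\alpha_t=0$.
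3. The server sets $v_t\leftarrow v_t+\Delta v_t$ and $z_t\leftarrow z_t+2\beta_t\Delta v_t$.
4. For each $t$, the server tosses a fresh coin with heads probability $\gamma_t$.
   - On heads it sets, in this order, $y_t\leftarrow z_t$, $\ \xi_t\leftarrow(\xi_t+g_t)/2$, $\ z_t\leftarrow2v_t-\xi_t$, $\ \beta_t\leftarrow1$.
   - On tails it sets $\beta_t\leftarrow\beta_t/(1-\gamma_t)$.

### 3.4 Practical Considerations

Each node receives and sends one vector in $\mathbb R^d$ per round, and the server waits for nobody. For a quadratic regularizer, step 1 is multiplication by a fixed $m\times m$ matrix, as is MOCHA's central step. For other regularizers it is a proximal step that does not access the data. Unlike MOCHA, the method needs lower bounds $q_t$ on the nodes' progress. Appendix D explains how to choose the profile and how to ensure $\Lambda_t-N_t\succ0$.

## 4 Convergence Analysis

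We measure local work as in [1].

**Definition 2 (Local accuracy).** Let $E_t(\alpha_t,\xi_t)=\mathcal G_t(\alpha_t;\xi_t)-\min\mathcal G_t(\cdot\,;\xi_t)$. In round $h$, step 2 multiplies this gap by a factor $\theta_t^h\in[0,1]$. We set $\theta_t^h=0$ if the gap is already zero.

**Assumption 1.** Let $\mathcal H_h$ be the full history before round $h$. For all $t$ and $h$, $\ \mathbb E[\theta_t^h\mid\mathcal H_h]\le1-q_t$.

No independence across nodes or rounds is required. The straggler assumption of [1], imposed on the subproblems (3), implies Assumption 1 with $q_t=1-\bar\Theta$ [1, Lemma 3].

**Theorem 1.** *Let $\kappa$ be admissible and put $T=\max_t\sqrt{\kappa_t}/q_t$. Under Assumption 1, Algorithm 1 satisfies $\mathbb E[\mathcal D(\alpha^{(H)})-\mathcal D(\alpha^\star)]\le\epsilon$ whenever*

$$H\ \ge\ 78\,T\,\log\Big(51\,\kappa_{\max}\frac{q_{\max}}{q_{\min}}\cdot\frac{\Delta_0}{\epsilon}\Big).$$

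**Remark 1.** In (1), $s=\mu/(\mu+\sigma'\max_t\sigma_t)$ with $\sigma_t=\|M_t^{1/2}X_t\|^2$. For the $\sigma'$ prescribed in [1], the profile $\kappa_t=1+\sigma'\sigma_t/\mu$ is admissible (Appendix D). Hence $T\le1/((1-\bar\Theta)\sqrt s)$. For quadratic regularizers, Theorem 1 also applies with $\mu=0$. It then replaces the $O(1/\epsilon)$ bound of [1, Theorem 2] by $O(\log(1/\epsilon))$.

To state lower bounds, fix a non-diagonal $\bar M\succ0$ and $\nu\in[0,\infty)^m$. Let $\mathcal C_d$ be the class of instances in dimension $d$ with this quadratic regularizer, $\nu_t\|X_t\|^2\le\mu$ and $\|W^\star\|_F\le1$.

**Definition 3 (Protocols).** Node $t$ has an integer latency $\tau_t\ge1$, and in each round it is either active or dropped. When active, it reads all messages delivered in earlier rounds and writes a message of $B_d$ bits. That message is delivered at the end of the node's $\tau_t$-th active round, counting the current one. Computation and shared randomness are unrestricted. After $H$ rounds, the server outputs $\hat W$ from the delivered messages and the activity pattern. We assume

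$$\lceil d\log_2(3d)\rceil\le B_d=o(d^2).$$

The minimax risk $\mathfrak R_d(H)$ is the infimum over protocols of the supremum of $\mathbb E\|\hat W-W^\star\|_F^2$ over $\mathcal C_d$ and the allowed drop processes.

The setting of [1] corresponds to $\tau_t=1$. Let $r_\star=r_\star(\tau)$ be the least $r\in[0,1)$ for which (2) holds with

$$\kappa_t=\Big(\frac{1+r^{\tau_t}}{1-r^{\tau_t}}\Big)^2,\qquad\text{equivalently}\qquad\rho_t=r^{\tau_t}. \tag{4}$$

Every $r$ near 1 is feasible. The minimum exists by compactness, since (2) forces $K_{tt}/\kappa_t\le A_{tt}\le K_{tt}$. It is positive because $K$ is not diagonal.

**Theorem 2.** *Suppose that in each round every node drops with conditional probability $p\in[0,1)$ given the past, with arbitrary dependence across nodes. Put $\varrho=p+(1-p)r_\star^2$. There is a constant $C=C(\bar M,\nu,\tau)$ such that, for every $H$,*

$$\varrho^H\ \le\ \liminf_{d\to\infty}\mathfrak R_d(H)\ \le\ \limsup_{d\to\infty}\mathfrak R_d(H)\ \le\ C\varrho^H .$$

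*The lower bound holds already for least squares.*

Our last result treats unequal drop probabilities. Let $T_\star$ be the infimum of $\max_t\sqrt{\kappa_t}/q_t$ over the profiles satisfying (2). Let $\chi$ be the smaller of $1+\log(q_{\max}/q_{\min})$ and the number of distinct values among the $q_t$.

**Theorem 3.** *Suppose all latencies are 1 and node $t$ is active with conditional probability $q_t$, with arbitrary dependence across nodes. If $T_\star\ge4$, then for every $H$,*

$$\liminf_{d\to\infty}\mathfrak R_d(H)\ \ge\ \exp(-16\chi H/T_\star).$$

**Remark 2.** The systems in Theorem 3 satisfy Assumption 1 when active nodes solve their subproblems exactly. The bound also transfers to the relative dual gap, because $\frac12\|w(\alpha)-w^\star\|_{M^{-1}}^2\le\mathcal D(\alpha)-\mathcal D(\alpha^\star)$ and the hard instances have $\Delta_0$ bounded in terms of $\bar M$ and $\nu$. So with a common $\bar\Theta$, as in [1], the factor $T_\star$ is optimal up to a universal constant for each task matrix with $T_\star\ge4$. As in [1], Theorem 1 treats transmitted vectors as exact.

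All proofs are in Appendices A–C.

## 5 Examples

**Equal latencies.** If every $\tau_t=1$, then $r_\star=(\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1)$, where $\kappa_\star$ is the least condition number of $K$ under diagonal scaling.

**Mean regularization.** Let $m\ge2$ and $\bar M^{-1}=\lambda_1(I-\mathbf 1\mathbf 1^\top/m)+\lambda_2I$, with a common $\nu$. For a constant profile, averaging (2) over permutations shows that $A$ may be taken scalar. Therefore

$$\kappa_\star=\frac{\nu+1/\lambda_2}{\nu+1/(\lambda_1+\lambda_2)}.$$

This gives the exact rate for the model whose order of complexity was found in [8].

**Stragglers.** Take the same regularizer with arbitrary losses and $\nu=0$. Since $\bar M=(\lambda_1+\lambda_2)^{-1}(I+\frac{\lambda_1}{\lambda_2m}\mathbf 1\mathbf 1^\top)$, the choice $A=I/(\lambda_1+\lambda_2)$ satisfies (2) whenever

$$\frac{\lambda_1}{\lambda_2m}\sum_t\frac1{\kappa_t-1}\le1.$$

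Taking $\kappa_t-1$ proportional to $q_t^2$ gives

$$T_\star\le\frac1{q_{\min}}+\sqrt{\frac{\lambda_1}{\lambda_2}\cdot\frac1m\sum_t\frac1{q_t^2}}.$$

The conditioning thus multiplies only the root mean square of the slowdowns. For instance, let $\lambda_1/\lambda_2=m$, let one node have $q_t=m^{-1/2}$, and let the rest have $q_t=1$. Then $T_\star\le3\sqrt m$, whereas every constant profile gives $T\ge m$.

## 6 Discussion

The matrix inequality (2) describes how conditioning can be moved from slow nodes to fast ones. Theorem 2 shows that, under latencies and a common drop rate, no protocol with subquadratic messages improves on the resulting rate.

The results have limits. A factor $\chi$ separates Theorems 1 and 3 when speeds span many scales, and we do not close it. The exact constant in Theorem 2 uses exact local solves and a fixed drop probability. The lower bounds use correlated drops and let $d\to\infty$ at fixed $H$. Under uniform client sampling, some problems admit faster methods [10]. Finally, we analyze only the update of $W$, and we report no experiments.

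## A Preliminaries

**Notation.** In Appendices A and B, block $t$ carries the inner product $\langle a,b\rangle=a^\top\Lambda_tb$, with norm $|\cdot|$. Gradients and proximal maps refer to this inner product. With $\bar k=\max_tk_t$, the function $\Phi$ is $\bar k$-smooth and $1/\bar k$-strongly convex. Step 1 of the algorithm gives

$$y=u+\nabla\Phi(u),\qquad g=u-\nabla\Phi(u).$$

Define $\phi_t(v)=\inf\{\psi_t(\alpha):X_t\alpha=v\}$, which is convex. For a finite convex $f$, the conjugate of $w\mapsto f(X_t^\top w)$ is $v\mapsto\inf\{f^*(\alpha):X_t\alpha=v\}$, and this infimum is attained when finite [26, Theorem 16.3]. So $\phi_t$ is closed and proper, and its infimum is attained when finite. It follows that $\mathcal D$ and all subproblems have minimizers.

Put $v_t^\dagger=\mathrm{prox}_{\phi_t}$ and $Q_t(\xi)=2v_t^\dagger(\xi)-\xi$. Both maps are non-expansive. Let

$$v^\star=X\alpha^\star,\qquad y^\star=v^\star+\nabla\Phi(v^\star),\qquad g^\star=v^\star-\nabla\Phi(v^\star).$$

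Optimality says $g_t^\star-v_t^\star\in\partial\phi_t(v_t^\star)$. Hence $v_t^\dagger(g_t^\star)=v_t^\star$ and $Q_t(g_t^\star)=y_t^\star$, which gives

$$|Q_t(\xi)-y_t^\star|\le|\xi-g_t^\star|. \tag{5}$$

The next lemma gives each node its own contraction factor.

**Lemma 4.** *For every $y$ and the corresponding $g$,*

$$\sum_t\rho_t^{-1}|g_t-g_t^\star|^2\le\sum_t\rho_t|y_t-y_t^\star|^2.$$

*Proof.* Let $a=u-v^\star$ and $b=\nabla\Phi(u)-\nabla\Phi(v^\star)$. The function $\Phi(v)-\frac12\sum_t|v_t|^2/k_t$ is convex, and it is 1-smooth for the squared norm $\sum_t(k_t-1/k_t)|v_t|^2$. Cocoercivity of its gradient gives

$$0\le\sum_t\Big(\langle b_t-a_t/k_t,\,a_t\rangle-\frac{|b_t-a_t/k_t|^2}{k_t-1/k_t}\Big)=\frac14\sum_t\big(\rho_t|a_t+b_t|^2-\rho_t^{-1}|a_t-b_t|^2\big).$$

Finally, $a+b=y-y^\star$ and $a-b=g-g^\star$. ∎

**Lemma 5.** *The local gaps satisfy:*

- (a) $|X_t\alpha_t-v_t^\dagger(\xi_t)|^2\le2E_t(\alpha_t,\xi_t)$.
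- (b) $E_t(\alpha_t,\xi_t')\le2E_t(\alpha_t,\xi_t)+|\xi_t'-\xi_t|^2$.
- (c) $\mathcal D(\alpha)-\mathcal D(\alpha^\star)\le(\bar k+\frac12)\sum_t\big(2E_t(\alpha_t,\xi_t)+|\xi_t-g_t^\star|^2\big)$.

*Proof.* Part (a) follows from $\psi_t(\alpha_t)\ge\phi_t(X_t\alpha_t)$ and the 1-strong convexity of $\phi_t+\frac12|\cdot-\xi_t|^2$.

For (b), omit $t$ and put $e=\xi'-\xi$ and $v^\dagger=v^\dagger(\xi)$. For any $\alpha'$ in the domain of $\psi$,

$$\mathcal G(\alpha;\xi')-\mathcal G(\alpha';\xi')=E(\alpha,\xi)-E(\alpha',\xi)-\langle e,X\alpha-v^\dagger\rangle+\langle e,X\alpha'-v^\dagger\rangle.$$

By (a), the last two terms sum to at most $|e|^2+E(\alpha,\xi)+E(\alpha',\xi)$.

For (c), put $v=X\alpha$, $E=\sum_tE_t$ and $\psi=\sum_t\psi_t$. Comparing with $\alpha^\star$ in the subproblems gives

$$\psi(\alpha)-\psi(\alpha^\star)\le E+\langle\xi-v^\star,v-v^\star\rangle-\tfrac12|v-v^\star|^2.$$

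Smoothness gives

$$\Phi(v)-\Phi(v^\star)\le\langle v^\star-g^\star,v-v^\star\rangle+\tfrac{\bar k}2|v-v^\star|^2.$$

The sum of the right sides is at most $E+\frac12|\xi-g^\star|^2+\frac{\bar k}2|v-v^\star|^2$. By (a) and non-expansiveness, $|v-v^\star|^2\le4E+2|\xi-g^\star|^2$. ∎

## B Convergence Analysis

### B.1 Proof of Theorem 1

**One node.** Fix $t$ and omit its index. Put $\varepsilon=1-\rho=2/(k+1)$. At the start of a round, define

$$\hat z=z+2\beta\,(v^\dagger(\xi)-v)$$

and

$$Y=|y-y^\star|^2,\quad Z=|\hat z-y^\star|^2,\quad C=|\xi-g^\star|^2,\quad S=|g-g^\star|^2,\quad F=\beta^2E(\alpha,\xi).$$

The potential of the node is

$$U=Y+(1+\tfrac\varepsilon2)Z+(1+\tfrac{3\varepsilon}2)C+2F.$$

Steps 2 and 3 leave $\hat z$ unchanged. They replace $v$ by some $v'$ and $F$ by $F'=\theta F$. Put $\eta=2\beta(v^\dagger(\xi)-v')$. Then $z=\hat z-\eta$ after step 3, and $|\eta|^2\le8F'$ by Lemma 5(a). Also put

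$$\delta=\tfrac14|g-\xi|^2,\qquad C'=\big|\tfrac12(\xi+g)-g^\star\big|^2=\tfrac12(C+S)-\delta.$$

A superscript $+$ denotes a value after step 4. On heads, $\hat z^+=Q(\xi^+)$. By (5), Lemma 5(b) and $\beta\ge1$,

$$Y^+=|\hat z-y^\star-\eta|^2,\qquad Z^+\le C',\qquad C^+=C',\qquad F^+\le2F'+\delta.$$

On tails,

$$Y^+=Y,\qquad Z^+=\big|\hat z-y^\star+\tfrac\gamma{1-\gamma}\eta\big|^2,\qquad C^+=C,\qquad F^+=\frac{F'}{(1-\gamma)^2}.$$

Let $\iota=\langle\hat z-y^\star,\eta\rangle$, and let $\mathbb E_c$ average over the coin alone. Then

$$\begin{aligned}
(\mathbb E_cY^+-Y)/\gamma&=Z-Y-2\iota+|\eta|^2,\\
(\mathbb E_cZ^+-Z)/\gamma&\le C'-Z+2\iota+\tfrac\gamma{1-\gamma}|\eta|^2,\\
(\mathbb E_cC^+-C)/\gamma&=C'-C,\\
(\mathbb E_cF^+-F)/\gamma&\le\delta+\big(2+\tfrac1{1-\gamma}\big)F'+(F'-F)/\gamma.
\end{aligned}$$

Add these with the weights in $U$. The cross terms leave $\varepsilon\iota\le\frac\varepsilon4Z+\varepsilon|\eta|^2$. The total coefficient of $\delta$ is $-2\varepsilon\le0$. Since $\gamma\le1/13$ and $\varepsilon\le1$, the coefficient of $|\eta|^2$ is at most $17/8$, and $2(2+\frac1{1-\gamma})\le7$. Thus

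$$\frac{\mathbb E_cU^+-U}\gamma\le(1+\varepsilon)S-Y-\frac\varepsilon4Z-\frac\varepsilon2C+24F'+\frac2\gamma(F'-F).$$

By Assumption 1, the last two terms have conditional expectation at most $24F-26F=-2F$. Using $1+\varepsilon\le1/\rho$ and $Y=\rho Y+\varepsilon Y$, we obtain

$$\frac{\mathbb E[U^+\mid\mathcal H_h]-U}\gamma\le\rho^{-1}S-\rho Y-\frac\varepsilon6U. \tag{6}$$

**All nodes.** Let $V=\sum_tU_t/\gamma_t$. Sum (6) over $t$ and apply Lemma 4. Since $\varepsilon_t\gamma_t/6\ge q_t/(78k_t)\ge1/(78T)$,

$$\mathbb EV^{(H)}\le e^{-H/(78T)}V^{(0)}. \tag{7}$$

**Initial value.** Initially $u=0$, $\xi=g=-\nabla\Phi(0)$ and $\hat z_t=Q_t(\xi_t)$. Hence $U_t\le Y_t+4S_t+2E_t$.

By optimality of $v^\star$, the Bregman divergence $\Phi(0)-\Phi(v^\star)+\langle\nabla\Phi(v^\star),v^\star\rangle$ is at most $\Delta_0$. Strong convexity and smoothness therefore give

$$\sum_t(Y_t+S_t)=2|v^\star|^2+2|\nabla\Phi(0)-\nabla\Phi(v^\star)|^2\le8\bar k\Delta_0.$$

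Let $\alpha'$ solve the initial subproblems. By convexity of $\psi$ and smoothness of $\Phi$,

$$\sum_tE_t=\psi(0)-\psi(\alpha')-\langle\nabla\Phi(0),X\alpha'\rangle-\tfrac12|X\alpha'|^2\le\bar k\big(\mathcal D(0)-\mathcal D(\alpha'/\bar k)\big)\le\bar k\Delta_0.$$

So $\sum_tU_t^{(0)}\le34\bar k\Delta_0$. At every round, Lemma 5(c) bounds the dual gap by $\frac32\bar k\sum_tU_t$. Combining this with (7),

$$\mathbb E[\mathcal D(\alpha^{(H)})-\mathcal D(\alpha^\star)]\le51\,\bar k^2\,\frac{q_{\max}}{q_{\min}}\,\Delta_0\,e^{-H/(78T)}.\qquad∎$$

### B.2 Upper Bound in Theorem 2

Use the profile (4) with $r=r_\star$. Let $y_t$ be the last delivered message of node $t$, initially zero. An active node computes $g$ from $y$ as in step 1 and writes $Q_t(g_t)$.

Put $y_{t,0}=y_t$. Let $y_{t,1},\dots,y_{t,\tau_t-1}$ be the messages in transit, indexed by the number of active rounds until delivery, with zeros in slots not yet filled. Define

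$$V_t=\sum_{j=0}^{\tau_t-1}r^{\tau_t-2j}|y_{t,j}-y_t^\star|^2,\qquad V=\sum_tV_t.$$

If node $t$ drops, $V_t$ is unchanged. If it is active, its slots shift by one, and $V_t$ becomes a value $V_t'$ determined by the past. By (5),

$$V_t'\le r^2\big(V_t-\rho_t|y_t-y_t^\star|^2+\rho_t^{-1}|g_t-g_t^\star|^2\big).$$

Lemma 4 gives $\sum_tV_t'\le r^2V$. So the next value of $V$ has conditional expectation at most $\varrho V$.

The vectors $y^\star$ and $W^\star$ are related by a fixed invertible $m\times m$ matrix. Hence $|y^\star|\le C_0$ on $\mathcal C_d$, with $C_0$ independent of $d$. To meet the bit budget, project each message onto the ball of radius $C_0$ and round it to a $(C_0/d)$-net of at most $(3d)^d$ points. Projection does not increase the distance to $y_t^\star$, and rounding adds $O(1/d)$ to its square. Thus $\mathbb EV^{(H)}\le\varrho^HV^{(0)}+O(H/d)$.

The server outputs $\hat w=(\bar M\otimes I)u$. Its error is a fixed linear function of $y-y^\star$, so its squared error is at most a constant times $V$. ∎

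## C Lower Bounds

In this appendix norms are Euclidean, $K$ acts on stacked vectors as $K\otimes I$, and $\mathsf H$ and $\mathsf I$ denote entropy and mutual information in nats. Fix a vector $\tau$ of positive integers. Let $r=r_\star(\tau)$, let $\kappa$ be the profile (4), and let $A$ satisfy (2). Here $\Lambda_t=k_tA_{tt}$ is a scalar.

### C.1 A Certificate of Optimality

**Lemma 6.** *There are a non-zero $U\in\mathbb R^{m\times2m}$ with rows $u_t$, and vectors $a_t\perp c_t$ in $\mathbb R^{2m}$ with $\|a_t\|=\|c_t\|$, such that*

$$2\Lambda_tu_t=a_t+r^{\tau_t}c_t,\qquad2(KU)_t=a_t-r^{\tau_t}c_t. \tag{8}$$

*Proof.* No diagonal $A'$ makes both $K-A'$ and $A'\mathrm{Diag}(\kappa)-K$ positive definite, since otherwise $r$ could be decreased. Separate this affine family of pairs from the open cone of positive definite pairs. This gives $Z_\pm\succeq0$, not both zero, with

$$\langle Z_-,K-A'\rangle+\langle Z_+,A'\mathrm{Diag}(\kappa)-K\rangle\le0\quad\text{for all diagonal }A'.$$

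The coefficient of $A'_{tt}$ must vanish, so $(Z_-)_{tt}=\kappa_t(Z_+)_{tt}$. At $A'=A$ both terms are non-negative, so both vanish. Writing $Z_\pm=U_\pm U_\pm^\top$, with rows $u_t^\pm$, we get

$$KU_-=AU_-,\qquad KU_+=A\,\mathrm{Diag}(\kappa)U_+,\qquad\|u_t^-\|=k_t\|u_t^+\|.$$

Take $U=[U_-,U_+]$ and

$$a_t=\Lambda_t(1+k_t)\,(u_t^-/k_t,\ u_t^+),\qquad c_t=\Lambda_t(1+k_t)\,(u_t^-/k_t,\ -u_t^+).$$

These vectors are orthogonal and have equal norms. Substitution gives $\Lambda_tu_t+(KU)_t=a_t$ and $\Lambda_tu_t-(KU)_t=\rho_tc_t$, which is (8). ∎

### C.2 The Hard Instance

Fix $\zeta\in(0,1)$ and scale the certificate so that $\|\bar MU\|_F^2=\zeta(1-r^2)$. Fix a depth bound $\bar l$ and a total bit budget $B=B(d)=o(d^2)$. Choose integers $d_0$ and $L$, depending on $d$, such that

$$L\to\infty,\qquad Ld_0/d\to0,\qquad(1+md/d_0)^{\bar l}\,B/d^2\to0. \tag{9}$$

For this it suffices to let $d/d_0\to\infty$ slowly and take $L=\lfloor\sqrt{d/d_0}\rfloor$.

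Let $\Gamma_1,\dots,\Gamma_L\in\mathbb R^{d\times2m}$ have independent $\mathcal N(0,1/d)$ entries, and let $\Gamma_j=0$ for $j\le0$. Put

$$x_{t,j}=\Gamma_ja_t+\Gamma_{j-\tau_t}c_t,\qquad x'_{t,j}=\Gamma_ja_t-\Gamma_{j-\tau_t}c_t.$$

For fixed $t$, Lemma 6 makes the vectors $\Gamma_ja_t$ and $\Gamma_jc_t$, $1\le j\le L$, i.i.d. isotropic Gaussians. So the vectors $x_{t,j}$ ($1\le j\le L$) and $x'_{t,j}$ ($\tau_t<j\le L$) are mutually independent.

The input of node $t$ is $S_t=(S_{t,j})_{j\le L}$, defined as follows.

- For $j\le\tau_t$, $S_{t,j}$ is the vector $x_{t,j}$ itself.
- For $j>\tau_t$, $S_{t,j}$ is a uniformly random $d_0$-dimensional subspace containing $x_{t,j}$. These subspaces are independent given $\Gamma$.

Let $P_t$ project onto the span of the $S_{t,j}$, and put $b_t=\frac12\sum_{j\le\tau_t}r^{j-1}x_{t,j}$. The columns of $X_t$ are an orthonormal basis of the range of $P_t$, multiplied by $(\nu_t+1/d)^{-1/2}$. The labels are $X_t^\top b_t$, and the loss is half the squared error. Thus $\mu=1$ and $\nu_t\|X_t\|^2\le1$. A node with $a_t=0$ instead receives a constant input, with $X_t=0$ and $P_t=0$.

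**Lemma 7.** *Let $G=\sum_{j\le L}r^{j-1}\Gamma_j$ and $\tilde W=GU^\top\bar M$. Then $\mathbb E\|W^\star-\tilde W\|_F^2\to0$, and $\|\tilde W\|_F^2\to\zeta$ in $L^2$.*

*Proof.* Let $P=\mathrm{Diag}(P_t)$. The local objective is $\|P_t(w-b_t)\|^2/(2\nu_t+2/d)$. So $v^\star=(\bar M^{-1}\otimes I)w^\star$ satisfies

$$Pv^\star=v^\star,\qquad P(K+I/d)v^\star=b. \tag{10}$$

Put $\tilde v_t=Gu_t$. By (8),

$$2\Lambda_t\tilde v_t=\sum_{j\le L}r^{j-1}x_{t,j}+e_t,\qquad2(K\tilde v)_t=2b_t+\sum_{\tau_t<j\le L}r^{j-1}x'_{t,j}-e_t,$$

where $e_t=\sum_{j=L+1}^{L+\tau_t}r^{j-1}\Gamma_{j-\tau_t}c_t$ tends to zero in $L^2$.

Each $x_{t,j}$ lies in the range of $P_t$, so $(I-P)\tilde v\to0$ in $L^2$. For $j>\tau_t$, the vector $x'_{t,j}$ is independent of $P_t$, which has rank at most $Ld_0$. Hence $\mathbb E\|P_tx'_{t,j}\|^2\le2\|a_t\|^2Ld_0/d$, and $PK\tilde v-b\to0$ in $L^2$.

With (10), these limits give $P(K+I/d)(P\tilde v-v^\star)\to0$. On the range of $P$, the operator $P(K+I/d)P$ has eigenvalues at least $\lambda_{\min}(K)>0$. So $\tilde v-v^\star\to0$ in $L^2$, which proves the first claim. The second holds because $\|\tilde W\|_F^2$ has mean $\zeta(1-r^{2L})$ and variance $O(1/d)$. ∎

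In this instance $\Delta_0=\frac12v^{\star\top}(K+I/d)v^\star$, which is bounded on $\mathcal C_d$, as used in Remark 2.

### C.3 Information Bounds

We use the Busemann–Straus–Grinberg inequality in the form obtained from [23, Theorem 1.2] for indicator functions. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. If $\mathcal A\subset\mathbb R^d$ is a bounded Borel set and $S$ is a uniformly random subspace of dimension $1\le d_0<d$, then

$$\mathbb E\big[(\mathrm{vol}_{d_0}(\mathcal A\cap S)/\omega_{d_0})^d\big]\le(\mathrm{vol}_d(\mathcal A)/\omega_d)^{d_0}. \tag{11}$$

**Lemma 8.** *Let $(x,S)=(x_j,S_j)_j$ be finitely many independent pairs, where $x_j$ is a non-degenerate centered isotropic Gaussian in $\mathbb R^d$ and $S_j$ is a uniform $d_0$-dimensional subspace containing it. If $\Xi$ takes finitely many values and $Y$ is independent of $(x,S)$, then*

$$d_0\,\mathsf I(\Xi;x\mid Y)\le d\,\mathsf I(\Xi;x\mid S,Y)+\mathsf H(\Xi).$$

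*Proof.* We first show that every bounded Borel $f\ge0$ satisfies

$$\big\|\mathbb E[f(x)\mid S]\big\|_{L^d}\le\|f(x)\|_{L^{d/d_0}}. \tag{12}$$

Consider one pair. The subspace $S$ is uniform, the direction of $x$ is uniform in $S$ given $S$, and $\|x\|$ is independent of both. For a unit vector $e$, let $f_0(e)=\mathbb Ef(\|x\|e)$. Apply (11) to $\mathcal A=\{ae:0\le a\le f_0(e)^{1/d_0}\}$. In polar coordinates this reads $\|\mathbb E[f\mid S]\|_{L^d}\le\|f_0\|_{L^{d/d_0}}$, and Jensen's inequality gives (12). For several pairs, apply this one coordinate at a time and exchange the norms by Minkowski's integral inequality, which is valid because $d\ge d/d_0$.

Now let $\mathsf P$ be the law of $(x,S)$, and let $\mathsf Q$ be its law given a value of $(\Xi,Y)$. Put $f=(d\mathsf Q_x/d\mathsf P_x)^{d_0/d}$, which is bounded, and $\bar f=\mathbb E_{\mathsf P}[f\mid S]$. By (12), $\mathbb E_{\mathsf P}\bar f^d\le1$. The variational formula for relative entropy, used twice, gives

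$$\tfrac{d_0}d\,\mathrm{KL}(\mathsf Q_x\|\mathsf P_x)=\mathbb E_{\mathsf Q}\log\frac f{\bar f}+\tfrac1d\,\mathbb E_{\mathsf Q}\log\bar f^d\le\mathbb E_{\mathsf Q}\mathrm{KL}(\mathsf Q_{x|S}\|\mathsf P_{x|S})+\tfrac1d\,\mathrm{KL}(\mathsf Q_S\|\mathsf P_S).$$

Average over $(\Xi,Y)$ and use $\mathsf I(\Xi;S\mid Y)\le\mathsf H(\Xi)$. ∎

A *layered protocol of depth $l$* is a deterministic protocol with messages $\pi_{t,j}$, for $\tau_t\le j\le l$, of fixed lengths totalling at most $B$ bits. Messages may be empty. We call $j$ the level of $\pi_{t,j}$ and write $\Pi_j$ for all messages of level at most $j$. Each $\pi_{t,j}$ must be a function of $(S_t,\Pi_{j-\tau_t})$, and the output must be a function of $\Pi_l$.

**Lemma 9.** *Every layered protocol of depth $l$ satisfies*

$$\mathsf I(\Pi_l;\Gamma\mid\Gamma_{\le l})\le(1+md/d_0)^l\,B/d.$$

*Proof.* Let $O_{t,j}=(\Pi_{j-\tau_t},\pi_{t,<j})$ be the view of node $t$ before it writes $\pi_{t,j}$. Define

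$$i_{t,j}=\mathsf H(\pi_{t,j}\mid O_{t,j},x_{t,\le j})-\mathsf H(\pi_{t,j}\mid O_{t,j},x_{t,\le L})\ge0,\qquad J_l=\sum_{j\le l}\sum_ti_{t,j}.$$

Absent messages and nodes with constant input contribute zero.

*Step 1.* We claim that, if $Z$ is either constant or one of the inputs $S_{t'}$, then

$$\mathsf I(\Pi_l;\Gamma\mid\Gamma_{\le l},Z)\le J_l. \tag{13}$$

Fixing $\Pi_{j-1}$ restricts the inputs to a product set, whose $t$-th factor is determined by $O_{t,j}$. Given $\Gamma$, the inputs are independent, and the law of $S_t$ depends only on $x_{t,\le L}$. Therefore the inputs remain independent given $(\Gamma,\Pi_{j-1})$, and the conditional law of $\pi_{t,j}$ depends only on $(O_{t,j},x_{t,\le L})$.

By the chain rule, the left side of (13) equals

$$\sum_{j\le l}\big[\mathsf H(\pi_{\cdot,j}\mid\Pi_{j-1},\Gamma_{\le l},Z)-\mathsf H(\pi_{\cdot,j}\mid\Pi_{j-1},\Gamma,Z)\big].$$

If $Z=S_{t'}$, the message of node $t'$ is determined and can be omitted from both entropies. Summing over the remaining nodes, the first entropy is at most $\sum_t\mathsf H(\pi_{t,j}\mid O_{t,j},x_{t,\le j})$. The second equals $\sum_t\mathsf H(\pi_{t,j}\mid O_{t,j},x_{t,\le L})$. This proves (13), for every depth.

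*Step 2.* Fix $t$ with $a_t\ne0$ and $j\ge\tau_t$. Put

$$\Xi=(O_{t,j},\pi_{t,j}),\qquad Y=(\Gamma_{\le j-\tau_t},\,x_{t,\le j},\,S_{t,\le j}).$$

The vectors $x_{t,>j}$ involve only $\Gamma_ia_t$ for $i>j$ and $\Gamma_ic_t$ for $i>j-\tau_t$. Since $a_t\perp c_t$, the pair $(x_{t,>j},S_{t,>j})$ is independent of $Y$. Lemma 8 then gives

$$i_{t,j}\le\mathsf I(\Xi,Y;x_{t,>j})=\mathsf I(\Xi;x_{t,>j}\mid Y)\le\frac d{d_0}\,\mathsf I(\Xi;x_{t,>j}\mid\Gamma_{\le j-\tau_t},x_{t,\le j},S_t)+\frac B{d_0}.$$

Given $S_t$, the variable $\Xi$ is a function of $\Pi_{j-\tau_t}$. By the chain rule, the last mutual information is therefore at most $\mathsf I(\Pi_{j-\tau_t};\Gamma\mid\Gamma_{\le j-\tau_t},S_t)$. By (13), this is at most $J_{j-\tau_t}\le J_{j-1}$.

Summing over $t$ yields $J_j+B/d\le(1+md/d_0)(J_{j-1}+B/d)$. Since $J_0=0$, the lemma follows from (13). ∎

**Lemma 10.** *Uniformly over layered protocols of depth $l\le\bar l$,*

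$$\mathbb E\big[\|\hat W-W^\star\|_F^2\,\mathbf 1\{\|W^\star\|_F\le1\}\big]\ge\zeta r^{2l}-o(1).$$

*Proof.* Projecting $\hat W$ onto the unit ball can only decrease the left side, so assume $\|\hat W\|_F\le1$.

Column $t$ of $\tilde W$ is a function of $\Gamma_{\le l}$ plus an independent $\mathcal N(0,\varsigma_t^2I/d)$ vector, where $\sum_t\varsigma_t^2=\zeta(r^{2l}-r^{2L})$. By Lemma 9 and (9), this vector has mutual information $J=o(d)$ with $(\Pi_l,\Gamma_{\le l})$. The Gaussian rate-distortion bound states that any estimate with information $J$ has mean squared error at least $\varsigma_t^2e^{-2J/d}$. Hence

$$\mathbb E\|\hat W-\tilde W\|_F^2\ge\zeta r^{2l}-o(1).$$

By Lemma 7, the event $\|W^\star\|_F>1$ has vanishing probability. It contributes $o(1)$ to this expectation, since $(1+\|\tilde W\|_F)^2$ is bounded in $L^2$. Lemma 7 then lets us replace $\tilde W$ by $W^\star$. ∎

### C.4 Lower Bound in Theorem 2

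Let all nodes drop together with probability $p$, independently across rounds and independently of the instance. Condition on this pattern and on the protocol's randomness. Give level $j$ to the messages delivered in the $j$-th active round. The protocol is then layered, with $B=mHB_d$ and depth $l\le\bar l=H$ equal to the number of active rounds.

Since $l$ is binomial, averaging Lemma 10 gives

$$\liminf_d\mathfrak R_d(H)\ge\zeta\,\mathbb Er^{2l}=\zeta\varrho^H.$$

Let $\zeta\to1$. ∎

### C.5 Proof of Theorem 3

**Case $T_\star\ge2/q_{\min}$.** Build the hard instance with the auxiliary vector $\tau_t=\lceil1/q_t\rceil\le2/q_t$. In round $h$, draw an independent uniform $\upsilon_h\in[0,1]$, and let node $t$ be active if $\upsilon_h\le q_t$.

Put $l_0=0$ and $l_h=l_{h-1}+\max\{\tau_t:t\text{ active in round }h\}$, with $\max\emptyset=0$. Give the round-$h$ message of node $t$ the level $l_{h-1}+\tau_t$. All messages from earlier rounds have level at most $l_{h-1}$. So, given the pattern and its randomness, the protocol is layered, with depth $l_H\le\bar l=H\max_t\tau_t$.

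Each distinct value of $q_t$ contributes at most 2 to $\mathbb E[l_h-l_{h-1}]$. This expectation is also at most

$$\int_0^{q_{\max}}\frac{2\,d\upsilon}{\max(\upsilon,q_{\min})}=2\Big(1+\log\frac{q_{\max}}{q_{\min}}\Big).$$

Hence $\mathbb El_H\le2\chi H$. Lemma 10, Jensen's inequality and $\zeta\to1$ give $\liminf_d\mathfrak R_d(H)\ge r^{4\chi H}$.

The profile (4) satisfies (2), and

$$k_t=\coth\Big(\frac{\tau_t}2\log\frac1r\Big)\le1+\frac2{\tau_t\log(1/r)}.$$

Therefore $T_\star\le1/q_{\min}+2/\log(1/r)$. In the present case this implies $\log(1/r)\le4/T_\star$, which proves the claim.

**Case $T_\star<2/q_{\min}$.** Since $T_\star\ge4$, we have $q_{\min}<1/2$. Give the slowest node one non-zero data point, with squared loss and a label of random sign, and give the other nodes zero data. Scale the point and the label so that both instances lie in $\mathcal C_d$ and their solutions, which are opposite, have norm 1.

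The slowest node is never active with probability $(1-q_{\min})^H\ge e^{-2q_{\min}H}\ge e^{-4H/T_\star}$. On that event the output is independent of the sign, so its mean squared error is at least 1. ∎

## D Choosing the Profile

**The setting of [1].** The value of $\sigma'$ in [1, Lemma 9] satisfies $M\preceq\sigma'\mathrm{Diag}(M_t)$. For any such $\sigma'$ and $\mu>0$, take

$$N_t=A_t=(\mu/\sigma_t)M_t,\qquad\kappa_t=1+\sigma'\sigma_t/\mu,$$

replacing a zero $\sigma_t$ by a small positive number. Then $\kappa_tA_t=N_t+\sigma'M_t$, so the profile is admissible, and $\kappa_t\le1/s$. The curvature $\Lambda_t-N_t$ is a positive multiple of $M_t$ and is at most $\sigma'M_t/2$.

The analysis in [1] also permits a $\sigma'$ for which the inequality holds only on the range of $X$. In that case $2\sigma'\mathrm{Diag}(M_t)-M$ is positive definite on this range. Doubling $\sigma'$, and adding a large multiple of the projector onto $\ker X_t^\top$ to $N_t=A_t$, gives an admissible profile with $\kappa_t\le2/s$. The server must then know these kernels.

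**Positive curvature.** Given any admissible profile, replace $A_t$ by $(A_t+N_t)/2$ and $\kappa_t$ by $4\kappa_t$. Both conditions of Definition 1 still hold, and the new $\Lambda_t$ equals $k_t(A_t+N_t)\succ N_t$ in terms of the old values. So the subproblems can always be given positive curvature at the cost of doubling $T$.

**Optimal profiles.** For fixed $\kappa$, condition (2) is a linear matrix inequality in $m$ variables. The server can compute $T_\star$ by bisection on $T$ with $\kappa_t=(Tq_t)^2$, and $r_\star$ by bisection on $r$ with the profile (4).
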